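\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\av}{\operatorname{av}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\title{\Large LLM Benchmarking under Unknown Dependence among Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Item Response Theory (IRT) analyses of leaderboards usually treat Large Language Models (LLMs) as independent test takers, although most are derived from a few backbones. We determine how much independence is needed. Each LLM marginally follows a two-parameter logistic model with bounded parameters, nonnegative discriminations whose mean is bounded away from zero, and independent items. Different LLMs may be arbitrarily dependent, apart from a hidden core of $K$ independent LLMs with evenly spread abilities. The members and size of the core are unknown, and it may be a vanishing fraction of the pool. For $N\ge 2K+2$ LLMs, $J\ge\log N$ items, and a core of size $K\ge2$ that spans the ability range, we show that the minimax error for the abilities in max norm is of order
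\[
\sqrt{(\log N)/J}+1/K .
\]
An estimator based on convex programming attains this rate without lineage information. The term $1/K$ is a limit of identification, which no number of items removes. We also obtain the minimax rate for borrowing information across domains, with heterogeneity measured in max norm. Further upper bounds cover a core that spans only part of the range, and a few LLMs that violate the model. In contrast, joint maximum likelihood can be made to rank a weaker LLM first by submitting exact copies.

\medskip
\noindent\textbf{Keywords:} AI measurement, item response theory, dependent test takers, minimax rate, minimum-variance weighting
\end{abstract}

\section{Introduction}

Item Response Theory (IRT) turns the item-level results of a leaderboard into calibrated items and an interval scale of ability. \citet{xie} recently used such scales to share information among benchmark domains and to define an overall score for Large Language Models (LLMs). Their likelihood treats the LLMs as independent. Yet they report that about 98\% of the LLMs in their data are community variants, mostly of a few backbones. Related LLMs tend to succeed and fail on the same items, and the pattern of this dependence is largely undocumented.

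The difficulty goes beyond a loss of precision. An error shared by a large family of LLMs looks like a property of the item. It distorts the item parameters, and through them the scores of every LLM. Methods that trust the majority cannot correct this, because the dependent LLMs are the majority. It is not clear in advance that the ability scale is even identified.

We study this question in the two-parameter logistic (2PL) model with bounded parameters and independent items. The only restriction on dependence is that the pool contains a hidden core of $K$ independent, or weakly correlated, LLMs whose abilities are spread over an interval. We make three contributions.

First, we construct an estimator with max-norm error of order $\sqrt{(\log N)/J}+1/K$. It requires that the core span either the whole ability range or a known interval of accuracies. It uses neither $K$ nor the identity of the core, and the dependent LLMs enter the bound only through $\log N$. If the interval is unknown, a variant remains consistent at a polynomial rate.

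Second, we prove a matching lower bound. We construct two models, with disjoint cores and abilities that differ by order $1/K$, that generate exactly the same data when item parameters are drawn at random. Thus order $\sqrt{J/\log N}$ hidden independent LLMs are necessary and sufficient for the rate $\sqrt{(\log N)/J}$. This rate cannot be improved even when all LLMs are independent and all items are known.

Third, for a common core that spans the ability range of every domain, we obtain the minimax rate for domain-specific scores that borrow information across domains.

The results draw on three lines of research.

\begin{enumerate}
\item \textbf{High-Dimensional Latent Factor Models.}
Joint estimation of abilities and item parameters is studied by \citet{chen19,chen20}, and entrywise theory is developed by \citet{cui} and \citet{huang}. These works assume conditionally independent responses. Approximate factor models allow weak dependence, but require it of the whole panel \citep{bai}. \citet{boivin} showed that adding series with correlated errors can make factor estimates worse. Multilevel IRT models handle known clusters of test takers \citep{fox}. To our knowledge, no earlier result recovers an IRT scale when dependence is unrestricted outside an unknown, vanishing fraction of the test takers.

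\item \textbf{Dependence and Clones in AI Evaluation.}
Correlated errors among LLMs are documented by \citet{kim}, and within-family correlations on leaderboards by \citet{yang}. \citet{jo} show that measured excess agreement depends on the null model, and \citet{zheng} study family-specific item effects. Invariance to clones has been sought in game-theoretic evaluation \citep{balduzzi} and in preference learning \citep{procaccia}. Our concern is the estimation of a latent scale, under dependence far more general than duplication.

\item \textbf{Minimum-Variance Weighting.}
Our main device is the principle of \citet{capon}: among weightings that preserve a signal, the one with the least output power has the least noise. We combine it with a max-norm argument for constrained portfolios \citep{fan} and a matching penalty similar to that of \citet{abadie}. We index item curves by total score as in \citet{ramsay}, and remove a first-order error in the spirit of Neyman orthogonalization \citep[see][]{bonhomme}. Reweighting to recover a hidden well-behaved subsample also appears in semi-random matrix completion \citep{cheng}. When a majority of the data is arbitrarily corrupted, only a list of candidate answers can be recovered \citep{charikar}. A single answer is possible here because the majority has the correct marginal distributions.
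\end{enumerate}

Section~\ref{sec:question} shows how likelihood scoring fails and poses the research questions. Section~\ref{sec:method} gives the model and the estimator, and Section~\ref{sec:theory} their theory. Section~\ref{sec:discussion} discusses limitations. All proofs are in the Supplementary Materials.

\section{Dependent Leaderboards and Research Questions}\label{sec:question}

Write $\sigma(x)=1/(1+e^{-x})$. For a single domain, the estimator of \citet{xie} is the joint maximum likelihood estimator for success probabilities $\sigma(a_j\theta_i+d_j)$, under the constraints
\begin{equation}\label{eq:jml}
\textstyle\sum_i\theta_i=0,\quad \sum_i\theta_i^2=N,\quad |\theta_i|\le C,\quad 0\le a_j\le C,\quad |d_j|\le C .
\end{equation}
Exact copies are already enough to break it.

\begin{proposition}\label{prop:jml}
Let all $J$ items have $a_j=1$ and $d_j=0$. Take $K+2$ independent LLMs: $U$ with ability $1$, $V$ with ability $-1$, and $K\ge1$ others with any abilities in $[-2,2]$. Let the pool consist of $M$ copies of $U$, $M$ copies of $V$, and the $K$ others. For each $C\ge2$ there are constants $M_0,C',c>0$ with the following property. If $M\ge M_0K$, then with probability at least $1-(K+1)e^{-cJ}$, every maximizer of the joint likelihood under \eqref{eq:jml} satisfies
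\[
\frac1J\sum_{j=1}^J\bigl(\widehat a_j-C\,\mathbf 1\{y_{Uj}=1,\ y_{Vj}=0\}\bigr)^2\le C'\frac KM ,
\]
and scores every copy of $U$ at least as high as every LLM that is not a copy of $U$.
\end{proposition}

Thus $U$ reaches the top, although other LLMs may have ability $2$. Many fitted discriminations are near zero, although all true ones equal one. \citet{xie} estimate 19.6\% of the discriminations in their data as zero. Proposition~\ref{prop:jml} shows that dependence can produce such a pattern, though not that it did so there.

Raw accuracy is unaffected by dependence and orders the LLMs consistently within a domain. However, it is an unknown nonlinear function of ability, and this function differs across domains. Calibrating items and combining domains on the ability scale both require estimating it. This leads to two questions. Can the scale be recovered without knowing which LLMs are related? If so, what replaces the pool size $N$ in the optimal error rate?

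\section{Proposed Method}\label{sec:method}

\subsection{An IRT Model for Dependent LLMs}

\paragraph{Marginal Model.}
There are $N$ LLMs and $T$ domains. Domain $t$ has $J_t$ items, and $J=\sum_tJ_t$. The binary response of LLM $i$ to item $j$ of domain $t$ satisfies
\begin{equation}\label{eq:model}
P(y_{itj}=1)=\sigma(a_{tj}\theta_{it}+d_{tj}),
\end{equation}
where all parameters are fixed and unknown. The response vectors of different items are independent. The joint law of the $N$ responses to one item is unspecified and may change from item to item.

We fix the scale by $\min_i\theta_{it}=0$ and $\max_i\theta_{it}=1$. We measure error in max norm, and heterogeneity by
\[
h=\max_{t,t'}\max_i|\theta_{it}-\theta_{it'}| .
\]
Unlike averages over the pool, these quantities do not change when an LLM is duplicated.

\paragraph{Item Curves and Noise.}
Consider one domain and drop the index $t$. Let $y_j=(y_{1j},\ldots,y_{Nj})^\top$ and $\eta_j=(a_j,d_j)^\top$. Define the observed accuracy, the test characteristic curve, and the average noise covariance by
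\[
r_i=\frac1J\sum_jy_{ij},\qquad F(x)=\frac1J\sum_j\sigma(a_jx+d_j),\qquad \Sigma=\frac1J\sum_j\operatorname{Cov}(y_j).
\]
Let $\vartheta(r)$ be the point $x\in[0,1]$ for which $F(x)$ is nearest to $r$, and put $q_j(r)=\sigma(a_j\vartheta(r)+d_j)$. Under any dependence, $r_i\approx F(\theta_i)$, and hence $Ey_{ij}\approx q_j(r_i)$.

Suppose that a probability vector $w$ on the LLMs induces a prescribed distribution $\Lambda$ of accuracies. Then
\[
\frac1J\sum_j(w^\top y_j)^2\approx\frac1J\sum_j\Bigl(\int q_j\,d\Lambda\Bigr)^2+w^\top\Sigma w .
\]
The first term on the right is unknown, but it does not depend on $w$. We can therefore minimize the noise $w^\top\Sigma w$ without estimating $\Sigma$.

\subsection{Proposed Estimator}\label{sec:estimator}

The inputs are a bound $C$ on the item parameters, a tuning constant $\lambda$, a working interval of accuracies $[r_-,r_+]$, and a bound $s\ge0$ on the number of LLMs that violate \eqref{eq:model}. The defaults are $s=0$, $r_-=\min_ir_i$ and $r_+=\max_ir_i$.

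For a finitely supported probability measure $\Lambda$ on $\mathbb R$, define
\begin{equation}\label{eq:weights}
\widehat w\in\argmin_{w\ge0,\ \sum_iw_i=1}\ \frac1J\sum_j(w^\top y_j)^2+\lambda P_\Lambda(w),
\qquad
P_\Lambda(w)=W_1\Bigl(\sum_iw_i\delta_{r_i},\Lambda\Bigr)+s\|w\|_\infty ,
\end{equation}
where $W_1$ is the Wasserstein distance and $\delta_r$ is a point mass. Set $Z_j(\Lambda)=\widehat w^\top y_j$, and $Z_j(m\Lambda)=mZ_j(\Lambda)$ for $m>0$. This is our estimate of the integral of $q_j$. Let $\nu$ be uniform on $J+1$ equally spaced points from $r_-$ to $r_+$.

\begin{enumerate}
\item \emph{Pilot scale.} Put $\kappa=\sigma(-2C)$, and let $\ell(p)$ be the logit of $p$ after clipping $p$ to $[\kappa/2,1-\kappa/2]$. At each support point $z$ of $\nu$, compute
\[
H(z)=\frac1J\sum_j\ell\{Z_j(\delta_z)\},\qquad
\widetilde\theta(z)=\frac{H(z)-H(r_-)}{H(r_+)-H(r_-)},
\]
and clip $\widetilde\theta(z)$ to $[0,1]$. Put $v(z)=(\widetilde\theta(z),1)^\top$ and $G=\int vv^\top d\nu$.

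\item \emph{Initial calibration.} Let $n=\lceil\log J\rceil$ and $Z_{jk}=Z_j(\widetilde\theta^{\,k}\nu)$ for $0\le k\le n+1$. For each item, compute
\[
\widetilde\eta_j=\argmin_{\eta=(a,d)^\top\in[-3C,3C]^2}\ \int\log(1+e^{\eta^\top v})\,d\nu-aZ_{j1}-dZ_{j0}.
\]

\item \emph{Correction.} Expand $1/\sigma'(ax+d)=\sum_{k\ge0}c_k(\eta)x^k$, where
\[
c_k(\eta)=2\cdot\mathbf 1\{k=0\}+\{e^da^k+e^{-d}(-a)^k\}/k! .
\]
Define $\widehat\eta_j=(\widehat a_j,\widehat d_j)^\top$ by
\begin{equation}\label{eq:correction}
\widehat\eta_j=\widetilde\eta_j+G^{-1}\left\{\sum_{k=0}^nc_k(\widetilde\eta_j)\binom{Z_{j,k+1}}{Z_{jk}}-\int v\,(1+e^{\widetilde\eta_j^\top v})\,d\nu\right\}.
\end{equation}

\item \emph{Scoring.} Put $\widehat F(x)=J^{-1}\sum_j\sigma(\widehat a_jx+\widehat d_j)$. Let $\widehat x_i$ minimize $|\widehat F(x)-r_i|$ over a grid of mesh $1/J$ in $[-\lambda,\lambda]$. Let $\widehat\theta$ be $\widehat x$ rescaled to have minimum $0$ and maximum $1$.
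\end{enumerate}
If a required inverse does not exist, set $\widehat\theta=0$.

Steps 1 and 2 alone give an error bound that is the square root of the optimal rate. Step 3 is designed so that, to first order, the pilot error changes all items by one common affine transformation of the ability scale. Such a change is harmless. Step 4 is classical true-score inversion \citep{lord}. Given the calibration, it uses only an LLM's total score. This matters because a merged LLM may be correlated with the calibration errors of individual items.

The procedure solves $O(J)$ convex quadratic programs and $J$ convex problems in two variables. When $s=0$, it is exactly invariant to duplicating an LLM. Indeed, duplication does not change the problem \eqref{eq:weights} as a problem in $(w^\top y_j)_{j\le J}$, and the objective is strictly convex in that vector.

For several domains, run the procedure with default inputs on each domain to get $\widehat\theta^{(t)}$, and on all $J$ items together to get $\widehat\theta^{\rm pool}$. With $\epsilon_t=\sqrt{(\log N)/J_t}$ and a second tuning constant $\lambda'$, define
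\begin{equation}\label{eq:multi}
\widehat\theta_{it}=\operatorname{median}\bigl\{\widehat\theta_i^{(t)}-\lambda'\epsilon_t,\ \widehat\theta_i^{\rm pool},\ \widehat\theta_i^{(t)}+\lambda'\epsilon_t\bigr\}.
\end{equation}

\section{Theoretical Properties}\label{sec:theory}

Fix $C\ge2$ and let $N\ge2$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $C$, $\lambda$ and $\lambda'$. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $a\wedge b=\min\{a,b\}$, and $\epsilon=\sqrt{(\log N)/J}$. We begin with one domain and allow some misspecification.

\begin{assumption}\label{ass:model}
There is a set $\mathcal G$ of regular LLMs that omits at most $s$ LLMs. The vectors $(y_{ij})_{i\in\mathcal G}$ are independent over $j$, and for some $\zeta\ge0$,
\[
|Ey_{ij}-\sigma(a_j\theta_i+d_j)|\le\zeta\qquad(i\in\mathcal G,\ j\le J).
\]
Moreover, $\min_{\mathcal G}\theta_i=0$, $\max_{\mathcal G}\theta_i=1$, $0\le a_j\le C$, $|d_j|\le C$, and $J^{-1}\sum_ja_j\ge1/C$.
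\end{assumption}

Responses outside $\mathcal G$ are arbitrary. We set the corresponding rows and columns of $\Sigma$ to zero.

\begin{assumption}\label{ass:core}
There are an interval $I=[x_0,x_K]\subset[0,1]$ of length at least $1/C$, with equally spaced points $x_0<\cdots<x_K$, and probability vectors $u_1,\ldots,u_K$ with disjoint supports in $\mathcal G$, such that
\[
\max_k\sum_iu_{ki}|\theta_i-x_k|\le\frac CK,
\qquad
\bigl\|(u_k^\top\Sigma u_l)_{k,l\le K}\bigr\|_2\le C .
\]
\end{assumption}

We call $u_1,\ldots,u_K$ the core. The basic example is $K$ uncorrelated LLMs, one within $C/K$ of each $x_k$. The general form lets each member be an average of LLMs and permits weak correlation among members. If the abilities of $K'$ independent LLMs are sampled from a density bounded below on $I$, the assumption holds with high probability with $K$ of order $K'/\log K'$. The other LLMs may depend on one another and on the core in any way, and their abilities may have any distribution. After rescaling, the parameter bounds in Assumption~\ref{ass:model} follow from those of \citet{xie}.

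\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:core} hold, that $\lambda$ is a sufficiently large constant, and that either
\begin{enumerate}
\item[(a)] $I=[0,1]$, $s=0$, and the default working interval is used; or
\item[(b)] $[r_-,r_+]$ is a fixed subinterval of $F(I)$ of length at least $1/C$.
\end{enumerate}
Put $\rho=\epsilon+(1+s)/K+\zeta$. There is a constant $c_0>0$ such that, if $\rho\le c_0$, then with probability at least $1-N^{-2}$ there exist $\alpha\asymp1$ and $\beta\in\mathbb R$ with
\[
\max_{i\in\mathcal G}|\alpha\widehat x_i+\beta-\theta_i|\lesssim\rho,
\qquad
\frac1J\sum_j\bigl\|\widehat\eta_j-(\alpha a_j,\ \beta a_j+d_j)^\top\bigr\|_2^2\lesssim\rho .
\]
If $s=0$, then for every value of $\rho$, with the same probability,
\[
\|\widehat\theta-\theta\|_\infty\lesssim\sqrt{\frac{\log N}J}+\frac1K+\zeta .
\]
\end{theorem}

The pair $(\alpha,\beta)$ is the usual indeterminacy of an IRT scale. No condition is placed on $K/N$. In case (b), the bound also covers LLMs stronger or weaker than every member of the core. The next result shows that dependence does not prevent borrowing across domains.

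\begin{theorem}\label{thm:multi}
Suppose that all $J$ items are independent and that every domain satisfies Assumptions~\ref{ass:model} and~\ref{ass:core} with $s=\zeta=0$ and $I=[0,1]$. Suppose that the core is the same in all domains up to the order of its members. Take $\lambda$, and then $\lambda'$, to be sufficiently large constants. For each $t$, with probability at least $1-2N^{-2}$, the estimator \eqref{eq:multi} satisfies
\begin{equation}\label{eq:rate}
\max_i|\widehat\theta_{it}-\theta_{it}|\lesssim
\rho_t:=\left\{\left[\sqrt{\frac{\log N}J}+h\right]\wedge\sqrt{\frac{\log N}{J_t}}\right\}+\frac1K .
\end{equation}
\end{theorem}

The estimator uses neither $h$ nor $K$, and the domain sizes need not be comparable. An overall score defined as the mean or median of an LLM's domain abilities is estimated with error $O(\max_t\rho_t)$, with probability at least $1-2TN^{-2}$.

\citet{xie} obtain the normalized Euclidean rate $[(N\wedge J)^{-1/2}+h]\wedge(N\wedge J_t)^{-1/2}$ for independent LLMs, with $h$ defined by angles. Neither result contains the other, since we need a spread of abilities and measure $h$ in max norm. The main difference is that $N^{-1/2}$, obtained from $N$ independent LLMs, is replaced by $1/K$, obtained from $K$ hidden ones.

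The rate \eqref{eq:rate} is optimal, even for a much smaller class. Let $\mathcal P$ consist of the models in Theorem~\ref{thm:multi} that have heterogeneity at most $h$ and whose core consists of $K$ individual, mutually independent LLMs.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $N\ge2K+2$ and $J_t\ge\log N$. There is an absolute constant $c>0$ such that
\[
\inf_{\check\theta}\ \sup_{P\in\mathcal P}\ P\Bigl(\max_i|\check\theta_{it}-\theta_{it}|\ge c\rho_t\Bigr)\ge\frac14 ,
\]
where the infimum is over all estimators. Moreover, there are two priors on $\mathcal P$ that induce identical distributions of the data, such that the abilities are constant under each prior and differ between them by at least $2c/K$ in max norm.
\end{theorem}

For one domain, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the minimax rate $\epsilon+1/K$. Once $J$ exceeds $K^2\log N$, further items improve the worst-case accuracy of the scale by at most a constant factor. The two priors have different cores, so the $1/K$ lower bound does not apply when a mutually independent core is known.

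Finally, consistency does not require knowing where the core lies.

\begin{theorem}\label{thm:unknown}
There are an exponent $\gamma>0$ and an estimator $\check\theta$, both depending only on $C$, with the following property. If Assumptions~\ref{ass:model} and~\ref{ass:core} hold with $s=\zeta=0$ and any unknown interval $I$, then with probability at least $1-N^{-2}$,
\[
\|\check\theta-\theta\|_\infty\lesssim(\epsilon+1/K)^\gamma .
\]
\end{theorem}

This estimator, defined in Section~\ref{sec:unknown}, uses signed weights to extrapolate from the core. We do not claim that its exponent is optimal.

\section{Discussion}\label{sec:discussion}

Under the marginal 2PL model, a leaderboard need not consist of independent LLMs, and its independent LLMs need not be a majority or be identified. A core of size $K$ that spans the ability range determines the scale to order $1/K$, and in the worst case no better. This gives leaderboard designers a reason to seek independently built LLMs at many ability levels, including weak ones.

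Several limitations remain. First, the method relies on the marginal model. It tolerates a uniform error $\zeta$ and, in case (b) of Theorem~\ref{thm:upper}, $s=o(K)$ arbitrary LLMs. It does not cover a large family with different item curves, and we have not shown that the dependence on $s$ is optimal. Second, the results are theoretical. The constants are not optimized, and we report no simulations or data analysis. Third, the lower bound allows dependence of either sign, so faster rates may be possible under positive dependence. The optimal exponent in Theorem~\ref{thm:unknown} is also open.

\appendix
\section*{Supplementary Materials}
\section{Proofs}

\subsection{Auxiliary Lemmas}

Write $\av f_j=J^{-1}\sum_jf_j$ and $\epsilon'=\epsilon+\zeta$, and note that $1/J\lesssim\epsilon$. Let $\varepsilon_{ij}=y_{ij}-Ey_{ij}$ for $i\in\mathcal G$, and $\varepsilon_{ij}=0$ otherwise. For a twice continuously differentiable function $g$ on $\mathcal B=[0,C]\times[-C,C]$, let $\|g\|_*$ be the largest supremum norm among $g$ and its partial derivatives of order at most two.

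\begin{lemma}\label{lem:event}
With probability at least $1-N^{-2}$, simultaneously for all such $g$,
\begin{equation}\label{eq:event}
\max_i|\av g(\eta_j)\varepsilon_{ij}|\lesssim\|g\|_*\epsilon,
\qquad
\max_{i,l}|\av\varepsilon_{ij}\varepsilon_{lj}-\Sigma_{il}|\lesssim\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be the product of $\delta_0+\mathrm{Leb}_{[0,C]}$ and $\delta_{-C}+\mathrm{Leb}_{[-C,C]}$. The fundamental theorem of calculus in each variable gives
\[
g(\eta)=\int\mathbf 1\{\eta\ge\xi\}\,\dot g(\xi)\,\mu(d\xi),\qquad |\dot g|\le\|g\|_*,
\]
where $\eta\ge\xi$ is coordinatewise. Hence $|\av g(\eta_j)\varepsilon_{ij}|\le\|g\|_*D_i$, where
\[
D_i=\int\bigl|\av\mathbf 1\{\eta_j\ge\xi\}\varepsilon_{ij}\bigr|\,\mu(d\xi).
\]
Independence of the items gives $ED_i\lesssim J^{-1/2}$, and changing one item changes $D_i$ by $O(1/J)$. McDiarmid's inequality and a union bound prove the first claim. Hoeffding's inequality and a union bound prove the second.
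\end{proof}

In the proofs of Theorems~\ref{thm:upper} and~\ref{thm:unknown} we work on this event. The remaining arguments are deterministic, so they apply to data-dependent weights, measures and functions $g$.

Since $\av a_j\ge1/C$, we have $F'\asymp1$ on each bounded interval. Thus $\vartheta$ and all $q_j$ are $O(1)$-Lipschitz, and $\kappa\le q_j\le1-\kappa$. Taking $g=1$ in \eqref{eq:event} gives
\begin{equation}\label{eq:scores}
|r_i-F(\theta_i)|\lesssim\epsilon',\qquad |Ey_{ij}-q_j(r_i)|\lesssim\epsilon'\qquad(i\in\mathcal G).
\end{equation}

The next lemma is the basic property of \eqref{eq:weights}. Smooth averages of the errors obey the same bound as their mean square, not merely its square root.

\begin{lemma}\label{lem:weights}
For a finitely supported probability measure $\Lambda$, put
\[
e_j(w)=w^\top y_j-\int q_j\,d\Lambda,\qquad
R(\Lambda)=\epsilon'+\min_w\{w^\top\Sigma w+P_\Lambda(w)\},
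\]
where the minimum is over probability vectors. If $\lambda$ is sufficiently large, then for all $g$,
\[
\av e_j(\widehat w)^2\lesssim R(\Lambda),\qquad
|\av g(\eta_j)e_j(\widehat w)|\lesssim\|g\|_*R(\Lambda).
\]
\end{lemma}

\begin{proof}
Write $e_j(w)=w^\top\varepsilon_j+b_j(w)$, where
\[
b_j(w)=\sum_{i\in\mathcal G}w_i\{Ey_{ij}-q_j(r_i)\}+\sum_{i\notin\mathcal G}w_i\{y_{ij}-q_j(r_i)\}
+\Bigl\{\sum_iw_iq_j(r_i)-\int q_j\,d\Lambda\Bigr\}.
\]
By \eqref{eq:scores} and the Lipschitz property, $|b_j(w)|\lesssim P_\Lambda(w)+\epsilon'$. Also $|b_j(w)|\le2$. Since $\|w\|_1=1$, \eqref{eq:event} yields
\begin{align}
|\av g(\eta_j)e_j(w)|&\lesssim\|g\|_*\{P_\Lambda(w)+\epsilon'\},\label{eq:linear}\\
\av e_j(w)^2&\lesssim w^\top\Sigma w+P_\Lambda(w)+\epsilon',\label{eq:quadratic}
\end{align}
with constants that do not depend on $\lambda$.

We have $\int q_j\,d\Lambda=g_0(\eta_j)$ for $g_0(a,d)=\int\sigma(a\vartheta+d)\,d\Lambda$, and $\|g_0\|_*\lesssim1$. Expand
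\[
\av(w^\top y_j)^2=\av g_0(\eta_j)^2+\av e_j(w)^2+2\av g_0(\eta_j)e_j(w).
\]
By \eqref{eq:linear}, the last term is at most $C_1\{P_\Lambda(w)+\epsilon'\}$ in absolute value, for some $C_1=C_1(C)$. If $\lambda\ge C_1+1$, optimality of $\widehat w$ gives, for every $w$,
\begin{equation}\label{eq:basic}
\av e_j(\widehat w)^2+P_\Lambda(\widehat w)\le\av e_j(w)^2+(\lambda+C_1)P_\Lambda(w)+2C_1\epsilon' .
\end{equation}
Apply \eqref{eq:quadratic} and minimize over $w$. This bounds both terms on the left by $O(R(\Lambda))$. Now apply \eqref{eq:linear} to $\widehat w$.
\end{proof}

The core is used only to supply comparison weights. For $x\in I$ and $1/K\le\tau\le1$, let $w_{x,\tau}$ be the average of those $u_k$ with $|x_k-x|\le\tau$. There are at least $\lfloor\tau K\rfloor\ge\tau K/2$ of them. Assumption~\ref{ass:core} and \eqref{eq:scores} give, for $w=w_{x,\tau}$,
\begin{equation}\label{eq:window}
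w^\top\Sigma w+\|w\|_\infty\lesssim\frac1{\tau K},\qquad \sum_iw_i|r_i-F(x)|\lesssim\tau+\epsilon' .
\end{equation}

\begin{lemma}\label{lem:oracle}
Under the conditions of Theorem~\ref{thm:upper}, with $\rho\le c_0$, we have $R(\delta_z)\lesssim\sqrt\rho$ for every support point $z$ of $\nu$. If $0\le f\le1$ and $m=\int f\,d\nu>0$, then $R(f\nu/m)\lesssim\rho/m$.
\end{lemma}

\begin{proof}
In both cases (a) and (b), $r_+-r_-\gtrsim1$, and each $z\in[r_-,r_+]$ has a point $x(z)\in I$ with
\begin{equation}\label{eq:cover}
|F(x(z))-z|\lesssim\epsilon' .
\end{equation}
For $\delta_z$, use $w_{x(z),\tau}$ with $\tau=\sqrt\rho$. By \eqref{eq:window},
\[
R(\delta_z)\lesssim\epsilon'+\tau+\frac{1+s}{\tau K}\lesssim\sqrt\rho .
\]

For $f\nu/m$, use $w=m^{-1}\int f(z)w_{x(z),\rho}\,d\nu(z)$. Its Wasserstein term is $O(\rho)$ by \eqref{eq:window} and \eqref{eq:cover}. Write $w=\sum_k\pi_ku_k$, where $\pi$ is a probability vector. If $|x(z)-x_k|\le\rho$, then $|z-F(x_k)|\lesssim\rho$. The set of such $z$ has $\nu$-measure $O(\rho+1/J)=O(\rho)$. Hence
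\[
\pi_k\lesssim\frac1m\cdot\rho\cdot\frac1{\rho K}=\frac1{mK}.
\]
Therefore $w^\top\Sigma w\le C\sum_k\pi_k^2\lesssim1/(mK)$. Disjointness of the supports gives $\|w\|_\infty\lesssim1/(mK)$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Assume that $\rho\le c_0$, with $c_0$ sufficiently small.

\paragraph{Pilot Scale.}
For $q\in[\kappa,1-\kappa]$ and every real $p$,
\begin{equation}\label{eq:logit}
\Bigl|\ell(p)-\log\frac q{1-q}-\frac{p-q}{q(1-q)}\Bigr|\lesssim(p-q)^2 .
\end{equation}
This follows from Taylor's theorem when $|p-q|\le\kappa/2$, and from boundedness of $\ell$ otherwise. Apply it with $p=Z_j(\delta_z)$ and $q=q_j(z)$. Lemmas~\ref{lem:weights} and~\ref{lem:oracle}, with $g(a,d)=1/\sigma'(a\vartheta(z)+d)$, give
\[
H(z)=(\av a_j)\,\vartheta(z)+\av d_j+O(\sqrt\rho).
\]
By \eqref{eq:cover}, $F(\vartheta(z))=z+O(\epsilon')$. Since $F$ is Lipschitz and $r_+-r_-\gtrsim1$, we obtain $\operatorname{Var}_\nu(\vartheta)\gtrsim1$ and $\alpha_0:=\vartheta(r_+)-\vartheta(r_-)\gtrsim1$. With $\beta_0=\vartheta(r_-)$, it follows that
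\[
\vartheta=\alpha_0\widetilde\theta+\beta_0+O(\sqrt\rho)
\]
uniformly on the support of $\nu$. Clipping preserves this bound because $(\vartheta-\beta_0)/\alpha_0\in[0,1]$ there. In particular, $\operatorname{Var}_\nu(\widetilde\theta)\gtrsim1$ and $\|G^{-1}\|_2\lesssim1$.

Define
\[
(\alpha,\beta)^\top=G^{-1}\int v\vartheta\,d\nu,\qquad
\eta_j^\circ=(\alpha a_j,\ \beta a_j+d_j)^\top,\qquad m_j=a_j\vartheta+d_j .
\]
Then $(\alpha,\beta)=(\alpha_0,\beta_0)+O(\sqrt\rho)$, so $\alpha\asymp1$ and $\eta_j^\circ\in[-3C,3C]^2$. Since $G^{-1}\int v\,d\nu=(0,1)^\top$,
\begin{equation}\label{eq:projection}
G^{-1}\int vm_j\,d\nu=\eta_j^\circ,\qquad m_j=v^\top\eta_j^\circ+O(\sqrt\rho).
\end{equation}
The first identity is exact, whatever the error of the pilot.

\paragraph{Initial Calibration.}
Put $e_{jk}=Z_{jk}-\int\widetilde\theta^{\,k}q_j\,d\nu$. Apply Lemmas~\ref{lem:weights} and~\ref{lem:oracle} with $f=\widetilde\theta^{\,k}$, and multiply the errors by the mass $m\le1$. Uniformly in $k$ and $g$,
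\begin{equation}\label{eq:moments}
\av e_{jk}^2\lesssim\rho,\qquad |\av g(\eta_j)e_{jk}|\lesssim\|g\|_*\rho .
\end{equation}
The objective in Step 2 is strongly convex on its box, with modulus $\gtrsim1$. Its gradient at $\eta_j^\circ$ is
\[
\int v\{\sigma(v^\top\eta_j^\circ)-q_j\}\,d\nu-(e_{j1},e_{j0})^\top .
\]
By \eqref{eq:projection}, $\|\widetilde\eta_j-\eta_j^\circ\|_2\lesssim\sqrt\rho+|e_{j0}|+|e_{j1}|$. Hence
\begin{equation}\label{eq:initial}
\av\|\widetilde\eta_j-\eta_j^\circ\|_2^2\lesssim\rho .
\end{equation}

\paragraph{Correction.}
On $[-3C,3C]^2$, the functions $c_k$ and their derivatives of order at most two are $O(e^{-k})$. Truncating the series at $n$ therefore costs $O(1/J)$. Put $\widetilde m_j=v^\top\widetilde\eta_j$. Since $\sigma(x)/\sigma'(x)=1+e^x$, the expression in braces in \eqref{eq:correction} equals
\[
\int v\,\frac{\sigma(m_j)-\sigma(\widetilde m_j)}{\sigma'(\widetilde m_j)}\,d\nu
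+\sum_{k=0}^nc_k(\widetilde\eta_j)\binom{e_{j,k+1}}{e_{jk}}+O(1/J).
\]
By Taylor's theorem and \eqref{eq:projection}, the fraction equals
\[
m_j-\widetilde m_j+O\bigl(\rho+\|\widetilde\eta_j-\eta_j^\circ\|_2^2\bigr).
\]
Moreover, $G^{-1}\int v(m_j-\widetilde m_j)\,d\nu=\eta_j^\circ-\widetilde\eta_j$. Replacing $c_k(\widetilde\eta_j)$ by $c_k(\eta_j^\circ)$ in the sum costs at most a constant times
\[
\|\widetilde\eta_j-\eta_j^\circ\|_2\sum_{k=0}^ne^{-k}(|e_{jk}|+|e_{j,k+1}|).
\]
The average of this over $j$ is $O(\rho)$, by Cauchy--Schwarz, \eqref{eq:moments} and \eqref{eq:initial}. Consequently,
\begin{equation}\label{eq:expansion}
\widehat\eta_j-\eta_j^\circ=G^{-1}\sum_{k=0}^nc_k(\eta_j^\circ)\binom{e_{j,k+1}}{e_{jk}}+\xi_j,
\qquad \av\|\xi_j\|_2\lesssim\rho .
\end{equation}
Also $\|\xi_j\|_2\lesssim1$, because $|e_{jk}|\le1$. Together with \eqref{eq:moments}, this gives $\av\|\widehat\eta_j-\eta_j^\circ\|_2^2\lesssim\rho$, which is the claim for the items.

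\paragraph{Scoring.}
For $|x|\le\lambda$, Taylor's theorem and the last bound give
\[
\widehat F(x)=F(\alpha x+\beta)+\av\Bigl[\sigma'\{a_j(\alpha x+\beta)+d_j\}\,(x,1)(\widehat\eta_j-\eta_j^\circ)\Bigr]+O(\rho).
\]
Substitute \eqref{eq:expansion}. The coefficient of $e_{jk}$ has the form $g_k(\eta_j)$ with $\|g_k\|_*\lesssim e^{-k}$, because $\eta_j^\circ$ is the image of $\eta_j$ under a bounded linear map common to all items. By \eqref{eq:moments},
\[
\sup_{|x|\le\lambda}|\widehat F(x)-F(\alpha x+\beta)|\lesssim\rho .
\]
For small $c_0$, the bounds on $1/\alpha$ and $|\beta|$ depend only on $C$. Thus $(\theta_i-\beta)/\alpha\in[-\lambda,\lambda]$ for all $i\in\mathcal G$ when $\lambda$ is large. By \eqref{eq:scores}, the minimum in Step 4 is $O(\rho)$. Therefore $|F(\alpha\widehat x_i+\beta)-F(\theta_i)|\lesssim\rho$, and so $|\alpha\widehat x_i+\beta-\theta_i|\lesssim\rho$.

If $s=0$, the minimum and maximum of $\alpha\widehat x_i+\beta$ are within $O(\rho)$ of $0$ and $1$. Rescaling gives $\|\widehat\theta-\theta\|_\infty\lesssim\rho$. For $\rho>c_0$ this bound is trivial, because both vectors lie in $[0,1]^N$. \qed

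\subsection{Proof of Theorem~\ref{thm:multi}}

Fix $t$ and write $\theta_t=(\theta_{it})_{i\le N}$. The pooled data satisfy Assumption~\ref{ass:model} with ability vector $\theta_t$ and $\zeta=Ch/4$. They satisfy Assumption~\ref{ass:core} with the core ordered as in domain $t$, since the pooled covariance is a convex combination of the domain covariances. By Theorem~\ref{thm:upper}, with probability at least $1-2N^{-2}$,
\[
\|\widehat\theta^{(t)}-\theta_t\|_\infty\le C_2(\epsilon_t+1/K),\qquad
\|\widehat\theta^{\rm pool}-\theta_t\|_\infty\le C_2(\epsilon+h+1/K),
\]
for some $C_2=C_2(C,\lambda)$. Take $\lambda'\ge2C_2$.

The estimator \eqref{eq:multi} is within $\lambda'\epsilon_t$ of $\widehat\theta^{(t)}$, so its error is $O(\epsilon_t+1/K)$. This proves \eqref{eq:rate} when $1/K\ge\epsilon_t$. Otherwise $\theta_{it}$ lies in the interval $\widehat\theta_i^{(t)}\pm\lambda'\epsilon_t$. Projecting $\widehat\theta_i^{\rm pool}$ onto this interval cannot increase its error, so the error is also $O(\epsilon+h+1/K)$. Taking the smaller bound proves \eqref{eq:rate}. \qed

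\subsection{Proof of Theorem~\ref{thm:lower}}

All constants in this proof are absolute. Since $\rho_t\le\epsilon+(h\wedge\epsilon_t)+1/K$, it suffices to prove a lower bound for each of the three terms.

\paragraph{The Sampling Terms.}
Let all LLMs be independent and all items have $(a,d)=(1,0)$. Give $K+1$ LLMs the abilities $x_k=k/K$, $0\le k\le K$, in every domain. Give ability $1/2$ to the remaining $N'=N-K-1\ge\max\{3,N/2\}$ LLMs.

Form $N'$ hypotheses by raising one of these last abilities by $\delta\le1/2$ in every domain. Each hypothesis has Kullback--Leibler divergence at most $J\delta^2/8$ from the unperturbed model. By Fano's inequality, the worst-case probability of an error of at least $\delta/2$ is at least
\[
1-\frac{J\delta^2/8+\log2}{\log N'} .
\]
This exceeds $1/4$ when $\delta$ is a small multiple of $\epsilon$. Raising the ability only in domain $t$ gives the term $h\wedge\epsilon_t$ in the same way.

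\paragraph{Two Scales with Equal Expected Accuracies.}
For the term $1/K$, we use $L=\lceil C_3\sqrt K\rceil$ item types, where $C_3$ is a large constant. Let $d_1<\cdots<d_L$ be equally spaced from $-\tau_0$ to $\tau_0$, where $\tau_0$ is a small constant. For small $\delta>0$, put
\[
F_\delta(x)=\frac1L\sum_l\sigma\{x+(1+\delta)d_l\},\qquad \psi=F_\delta^{-1}\circ F_0 .
\]
Taylor expansion gives, uniformly in $L$ and $x\in[0,1]$,
\[
\psi(x)=x-\delta\varphi(x)+O(\delta^2),\qquad
\varphi(x)=\frac{\sum_ld_l\sigma'(x+d_l)}{\sum_l\sigma'(x+d_l)}=-v_0\tanh(x/2)+O(\tau_0^3),
\]
where $v_0=L^{-1}\sum_ld_l^2\ge\tau_0^2/3$. The function $\tanh(x/2)$ is strictly concave on $[0,1]$. We can therefore fix $\tau_0$ so that
\[
|\varphi(x)-(1-x)\varphi(0)-x\varphi(1)|\gtrsim1\qquad\text{on }[1/3,2/3].
\]
Put $x_k'=\{\psi(x_k)-\psi(0)\}/\{\psi(1)-\psi(0)\}$. Since $K\ge2$, some $x_k$ lies in $[1/3,2/3]$. Hence, for small $\delta$,
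\begin{equation}\label{eq:separation}
\max_k|x_k'-x_k|\asymp\delta .
\end{equation}

Define $p_l,p_l'\in\mathbb R^{K+1}$ by
\[
p_{lk}=\sigma(x_k+d_l),\qquad p_{lk}'=\sigma\{\psi(x_k)+(1+\delta)d_l\}.
\]
The first are 2PL probabilities for the abilities $x_k$. The second are 2PL probabilities for the abilities $x_k'$, with discrimination $\psi(1)-\psi(0)$ and intercept $\psi(0)+(1+\delta)d_l$. Both sets of parameters satisfy Assumption~\ref{ass:model}, and the definition of $\psi$ gives $\sum_lp_l=\sum_lp_l'$. Thus the partial sums $S_l=\sum_{l'\le l}(p_{l'}-p_{l'}')$ satisfy
\begin{equation}\label{eq:flux}
S_0=S_L=0,\qquad \|S_l\|_2\lesssim L\delta\sqrt K .
\end{equation}

\paragraph{Moving Means between Neighboring Item Types.}
Let $P_l$ and $P_l'$ be the product Bernoulli laws with means $p_l$ and $p_l'$. For $l<L$, take the pointwise minima $\mu_l=P_l\wedge P_{l+1}$ and $\mu_l'=P_l'\wedge P_{l+1}'$. By Pinsker's inequality, both have total mass $1-O(\sqrt K/L)$. We claim that, for large $C_3$, the compact convex set
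\[
\mathcal K_l=\Bigl\{\int y\,g(y)\,d\mu_l'(y):\ |g|\le\tfrac12,\ \int g\,d\mu_l'=0\Bigr\}
\]
contains a Euclidean ball about zero whose radius is an absolute constant.

By linear programming duality, the support function of $\mathcal K_l$ at a unit vector $b$ is
\[
\frac12\min_{b_0\in\mathbb R}\int|b^\top y-b_0|\,d\mu_l' .
\]
Under $P_l'$, the coordinates of $y$ are independent and bounded, with variances bounded below. Hence $X=b^\top y-b_0$ satisfies $EX^2\gtrsim1$ and $EX^4\lesssim(EX^2)^2$. The Paley--Zygmund inequality gives $P_l'(|X|\ge c_1)\ge2c_1$ for an absolute $c_1\in(0,1/2)$. Fix $C_3$ so that $\mu_l$ and $\mu_l'$ have mass at least $1-c_1$. Then $\mu_l'(|X|\ge c_1)\ge c_1$, so the support function is at least $c_1^2/2$. This proves the claim.

Now take $\delta=c_2/K$ with $c_2$ small. By \eqref{eq:flux} and the claim, there are functions $g_l$ with
\[
|g_l|\le\tfrac12,\qquad \int g_l\,d\mu_l'=0,\qquad |\mu_l|\int y\,g_l(y)\,d\mu_l'(y)=S_l ,
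\]
where $|\mu_l|$ is the mass of $\mu_l$.

\paragraph{Two Models for the Same Data.}
Take disjoint groups $A$ and $B$ of $K+1$ LLMs each. Define
\[
\Delta_l(y_A,y_B)=\mu_l(y_A)\mu_l'(y_B)g_l(y_B)\quad(1\le l<L),\qquad \Delta_0=\Delta_L=0,
\]
and put
\[
Q_l=P_l\otimes P_l'+\Delta_l-\Delta_{l-1}.
\]
Both $|\Delta_l|$ and $|\Delta_{l-1}|$ are at most $\frac12P_l\otimes P_l'$, and both sum to zero over $y_B$. Therefore $Q_l$ is a probability law whose $A$-marginal is $P_l$. Its $B$-mean is $p_l'+S_l-S_{l-1}=p_l$. Thus, under $Q_l$, both groups marginally follow the 2PL model with abilities $x_k$, and the LLMs in $A$ are mutually independent. The corrections telescope, so $\sum_lQ_l=\sum_lP_l\otimes P_l'$.

Exchange the roles of the two groups and the two scales. This gives laws $Q_l'$ with $B$-marginal $P_l'$, with $A$-mean $p_l'$, and with the same sum. Under $Q_l'$, both groups have abilities $x_k'$, and the LLMs in $B$ are mutually independent. By \eqref{eq:separation}, $|x_k'-k/K|\le1/K$ for small $c_2$, so $B$ contains a core.

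Let any remaining LLMs be copies of the first, and use the same abilities in all domains. Draw the type of every item independently and uniformly from $\{1,\ldots,L\}$. Use the laws $Q_l$ for the first prior and $Q_l'$ for the second. Every realization of either prior belongs to $\mathcal P$, and the two mixture distributions of the data are identical. By \eqref{eq:separation}, the ability vectors differ by order $1/K$. Under one of the priors, any estimator errs by at least half this distance with probability at least $1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:unknown}}\label{sec:unknown}

We may assume that $\rho=\epsilon+1/K$ is small.

\paragraph{Analytic Item Curves.}
On the strip $|\operatorname{Im}x|\le\pi/(2C)$, every function $\sigma(a_jx+d_j)$ is holomorphic and bounded by one. By Cauchy's estimates, there are $c_3,c_4\in(0,1)$, depending only on $C$, such that $\operatorname{Re}F'\ge c_3$ on the rectangle $[-1,2]+\mathrm i[-c_4,c_4]$ inside this strip. There $|F(x)-F(x')|\ge c_3|x-x'|$. Hence $F$ has a holomorphic inverse on the $2\delta_0$-neighborhood of $F([0,1])$, where $\delta_0=c_3c_4/2$. In this proof, $q_j(r)$ denotes $\sigma(a_jF^{-1}(r)+d_j)$ on that neighborhood.

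Let $D$ be the complex $\delta_0$-neighborhood of $[\min_ir_i,\max_ir_i]$. Let $\mathcal Q$ be the set of holomorphic functions on $D$ that are bounded by one and real on the real axis. By \eqref{eq:scores}, every $q_j$ belongs to $\mathcal Q$.

\paragraph{The Estimator.}
For each $i$, let $\widehat w_i$ minimize $\av(w^\top y_j)^2+\lambda P_i(w)$ over $w\in\mathbb R^N$, where
\[
P_i(w)=B_i(w)+\epsilon\|w\|_1^2,\qquad
B_i(w)=\sup_{q\in\mathcal Q}\Bigl|\sum_lw_lq(r_l)-q(r_i)\Bigr| .
\]
Put $H_i=\av\ell(\widehat w_i^\top y_j)$. Let $\check\theta$ be $(H_i)_{i\le N}$ rescaled to have minimum $0$ and maximum $1$, or zero if all $H_i$ are equal.

Write $e_j(w)=w^\top y_j-Ey_{ij}=w^\top\varepsilon_j+b_j(w)$. By \eqref{eq:scores},
\[
|b_j(w)|\lesssim B_i(w)+\epsilon(1+\|w\|_1)\lesssim P_i(w)+\epsilon .
\]
By \eqref{eq:event}, the bound \eqref{eq:linear} holds for all $w\in\mathbb R^N$ with $P_i$ in place of $P_\Lambda$. Hence so does \eqref{eq:basic}, with $g_0(a,d)=\sigma(a\theta_i+d)$. The bound \eqref{eq:quadratic} holds whenever $P_i(w)\le1$. Using \eqref{eq:logit} as before, we obtain for every such $w$
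\begin{equation}\label{eq:signed}
|H_i-(\av a_j)\theta_i-\av d_j|\lesssim w^\top\Sigma w+P_i(w)+\epsilon .
\end{equation}

\paragraph{Comparison Weights.}
Put $\tau=\rho^{1/4}$. For $q\in\mathcal Q$, write $w(q)=\sum_lw_lq(r_l)$ and $m(q)=\max_{x\in I}|w_{x,\tau}(q)|$. The interval $I'=F(I)\cap[\min_ir_i,\max_ir_i]$ has length $\gtrsim1$. Cauchy's estimates and \eqref{eq:window} give $\sup_{I'}|q|\le m(q)+C_4\tau$, with $C_4\ge1$.

We use the two-constants theorem \citep[Section 4.3]{ransford}. If $q$ is holomorphic with $|q|\le1$ on $D$, then $|q(r)|\le(\sup_{I'}|q|)^{\omega(r)}$, where $\omega(r)$ is the harmonic measure of $I'$ in $D\setminus I'$, taken to be one on $I'$. By Harnack's inequality, $\omega(r_i)\ge\omega$ for a constant $\omega\in(0,1]$ depending only on $C$. By concavity,
\[
q(r_i)\le\{m(q)+C_4\tau\}^\omega\le(C_4\tau)^\omega+m(q)/\tau .
\]

Let $\mathcal W$ be the convex hull of the finitely many vectors $\pm w_{x,\tau}/\tau$, $x\in I$. The last display says that
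\[
\sup_{q\in\mathcal Q}\ \min_{w\in\mathcal W}\{q(r_i)-w(q)\}\le(C_4\tau)^\omega .
\]
The set $\mathcal Q$ is convex and symmetric, and $\mathcal W$ is convex and compact. The minimax theorem therefore gives $w\in\mathcal W$ with $B_i(w)\lesssim\tau^\omega$. This $w$ also satisfies $\epsilon\|w\|_1^2\le\epsilon/\tau^2\le\tau^2$ and, by \eqref{eq:window}, $w^\top\Sigma w\lesssim1/(\tau^3K)\le\tau$.

The right side of \eqref{eq:signed} is thus $O(\rho^{\omega/4})$, uniformly in $i$. Since $\av a_j\ge1/C$, rescaling proves the theorem with $\gamma=\omega/4$. \qed

\subsection{Proof of Proposition~\ref{prop:jml}}

Call $(y_{Uj},y_{Vj})$ the type of item $j$, and let $\pi_{10}$ and $\pi_{01}$ be the frequencies of types $(1,0)$ and $(0,1)$. We have $\sigma(1)-\sigma(-1)>0.46$ and $\sigma(1)^2\sigma(-2)>0.06$. By Hoeffding's inequality, the following hold with the stated probability. First, $\pi_{10}-\pi_{01}\ge0.4$. Second, each of the $K$ other LLMs fails at least $0.05J$ items of type $(1,0)$.

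Fix a maximizer and write $\delta=K/M$. By \eqref{eq:jml}, the mean fitted abilities of the two families are $(x,-x)+O(\delta)$ for some $x\in[-1,1]$. Put $\phi(m)=\log(1+e^{-m})$ and
\[
f_j(x,\eta)=\tfrac12\phi\{(2y_{Uj}-1)(ax+d)\}+\tfrac12\phi\{(2y_{Vj}-1)(-ax+d)\}.
\]
By convexity in the abilities, the negative log-likelihood divided by $2MJ$ is at least $\av f_j(x,\widehat\eta_j)-O(\delta)$. Compare with the feasible point that places the two families at $\pm\sqrt{N/(2M)}$ and all other LLMs at zero. This gives
\begin{equation}\label{eq:compare}
\av f_j(x,\widehat\eta_j)\le\av\min_{\eta\in\mathcal B}f_j(1,\eta)+O(\delta).
\end{equation}

By convexity of $\phi$, the minimum of $f_j(x,\cdot)$ over $\mathcal B$ is $\phi(C)$ for types $(0,0)$ and $(1,1)$. It is $\phi(C\max\{x,0\})$ for type $(1,0)$, and $\phi(C\max\{-x,0\})$ for type $(0,1)$. Since $\pi_{10}-\pi_{01}\ge0.4$, the average of these minima exceeds its value at $x=1$ by at least a constant times $1-x$. Thus $1-x\lesssim\delta$, and \eqref{eq:compare} also holds with $x=1$.

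Each $f_j(1,\cdot)$ is strongly convex on $\mathcal B$. Its minimizer has $a=C$ for type $(1,0)$ and $a=0$ for the other types. This proves the first claim.

Let $\chi_i=\av\widehat a_jy_{ij}$. If $i$ is a copy of $U$ and $l$ is not, the first claim gives
\[
\chi_i-\chi_l\ge0.05\,C-O(\sqrt\delta)>0
\]
for large $M_0$. Exchanging $\widehat\theta_i$ and $\widehat\theta_l$ preserves \eqref{eq:jml} and changes the negative log-likelihood by $J(\widehat\theta_i-\widehat\theta_l)(\chi_i-\chi_l)$. Optimality makes this nonnegative, so $\widehat\theta_i\ge\widehat\theta_l$. \qed

\end{document}
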